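\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calT}{\mathcal T}

\title{Hardness Results for Agnostically Learning Halfspaces\\ with Threshold Functions of Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all constants $d$ and $\eps$, it is known to be NP-hard to find a degree-$d$ polynomial threshold function (PTF) with agreement $\frac12+\eps$ on examples in $\R^n$ on which some halfspace has agreement $1-\eps$. We show that the degree and the inverse noise rate can both be polynomial in $n$, and that the examples can be Boolean. Given a sampler for a distribution of labeled examples, the following problems are NP-hard.
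\begin{itemize}
\item Over $\{-1,1\}^n$, for an absolute constant $c>0$: decide whether a majority of some of the coordinates has agreement $1-n^{-c}$, or every function of $n^c$ PTFs of degree $n^c$ has agreement at most $\frac12+n^{-c}$.
\item Over $\R^n$, for any constants $\alpha,\beta>0$ with $\alpha+\beta<1$: decide whether a halfspace has agreement $1-n^{-\alpha}$, or every function of $2^{n^\beta}$ PTFs of degree $n^\beta$ has agreement at most $\frac12+2^{-n^\beta}$.
\end{itemize}
For constant degree, the second reduction outputs an explicit list of examples, with any inverse polynomial advantage. The range $\alpha<1$ is optimal. The proof of the first result is self-contained. The exponents in the second come from a recent theorem of Hair and Sahai on the minimum distance of real codes.
\end{abstract}

\section{Introduction}

A degree-$d$ \emph{polynomial threshold function} (PTF) is a function $\sign P(x)$, where $P$ is a real polynomial of degree at most $d$. For $d=1$ it is a \emph{halfspace}. A halfspace of the form $\sign(\sum_{i\in I}x_i)$ is a \emph{majority}.

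Linear programming learns a halfspace from noiseless examples. In \emph{agnostic} learning, a small fraction of the labels may be wrong in an arbitrary way. A natural response is to use a richer hypothesis. Polynomial regression and polynomial kernels produce PTFs, while boosting, decision trees and threshold networks combine many halfspaces. We ask how rich the hypothesis may be, and how rare the noise, while it remains NP-hard to do better than random guessing.

\medskip\noindent{\bf Related Work.}
Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP} and Guruswami and Raghavendra \cite{GR} showed that, for constant $\eps$, finding a halfspace with agreement $\frac12+\eps$ is NP-hard when one with agreement $1-\eps$ exists. Diakonikolas, O'Donnell, Servedio and Wu \cite{DOSW} extended this to hypotheses of degree 2. Under the Unique Games Conjecture they obtained the same gap when the target and the hypothesis both have constant degree $d$. They asked about halfspace targets with degree-$d$ hypotheses, and about subconstant $\eps$.

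Bhattacharyya, Ghoshal and Saket \cite{BGS} answered the first question. For all constants $d$ and $\eps$, they proved NP-hardness for a halfspace target and a hypothesis that is any function of constantly many degree-$d$ PTFs. This is the strongest earlier NP-hardness result for PTF hypotheses that we know of. Its examples are real vectors. For Boolean examples, hardness was known when the hypothesis is a halfspace \cite{GR,FGRW} or a function of constantly many halfspaces \cite{GS}; in \cite{FGRW,GS} the target is even a conjunction. Hardness against unrestricted hypotheses is known under average-case or lattice assumptions \cite{Dan,DKMR,Tie}, which are not known to follow from the hardness of NP.

In a separate line of work, OpenAI and then Song proved polynomial-factor NP-hardness for the nearest codeword problem; see the account in \cite{HS}. Hair and Sahai \cite{HS} obtained the factor $n^{1-\gamma}$, for every $\gamma>0$, for minimum distance over every field.

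\medskip\noindent{\bf Main Results.}
A \emph{$(k,d)$-hypothesis} is an arbitrary Boolean function of at most $k$ PTFs of degree at most $d$. The \emph{agreement} of $h$ with a distribution of labeled examples $(y,b)$ is $\Pr[h(y)=b]$. A \emph{sampler} is a Boolean circuit that maps uniform random bits to a labeled example. All three theorems below hold under deterministic polynomial-time many-one reductions.

\begin{theorem}\label{thm:cube}
There is an absolute constant $c>0$ such that, given a sampler for a distribution on $\{-1,1\}^n\times\{-1,1\}$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some majority has agreement at least $1-n^{-c}$.
\item Every $(n^c,n^c)$-hypothesis has agreement at most $\frac12+n^{-c}$.
\end{itemize}
\end{theorem}

For integer examples written in binary, the parameters are much stronger.

\begin{theorem}\label{thm:real}
Fix rationals $\alpha,\beta>0$ with $\alpha+\beta<1$. Given a sampler for a distribution on $\Z^n\times\{-1,1\}$, it is NP-hard to distinguish the following cases.
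\begin{itemize}
\item Some halfspace has agreement at least $1-n^{-\alpha}$.
\item Every $(2^{n^\beta},n^\beta)$-hypothesis has agreement at most $\frac12+2^{-n^\beta}$.
\end{itemize}
\end{theorem}

For constant degree the examples can be listed. This gives a statement in the format of \cite{DOSW,BGS}, and it implies the main theorems of both papers.

\begin{theorem}\label{thm:list}
Fix integers $d,C\ge1$ and a rational $0<\alpha<1$. Given a multiset of examples in $\Z^n\times\{-1,1\}$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some halfspace has agreement at least $1-n^{-\alpha}$.
\item Every $(n^C,d)$-hypothesis has agreement at most $\frac12+n^{-C}$.
\end{itemize}
\end{theorem}

Hardness of learning follows by running the learner on the sampler and estimating the agreement of its output. Consider polynomial-time learners whose hypotheses can be evaluated in polynomial time, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no such learner achieves advantage $1/\poly(n)$ with PTFs of degree $n^{0.99}$, at any constant noise rate. Nor can one do so at noise rate $n^{-0.99}$ with polynomial-size threshold circuits of any depth, since such a circuit is a function of the halfspaces computed by its first layer.

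The range of $\alpha$ cannot be extended unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At noise rate $O((\log n)/n)$, a sample of size $O(n)$ is noiseless with probability $n^{-O(1)}$. By the VC bound, repeated sampling and linear programming then find a halfspace with agreement $0.9$ in polynomial time.

Theorems~\ref{thm:real} and~\ref{thm:list} use the preprint \cite{HS} as a black box. Without it, our proofs give both theorems for all sufficiently small $\alpha$ and $\beta$ (Remark~\ref{rem:self}). Theorem~\ref{thm:cube} does not use \cite{HS}. It uses OpenAI's bound on the average sensitivity of PTFs \cite{OAI}, for which we include a proof.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} defines the linear problem from which we reduce, and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:cube} proves Theorem~\ref{thm:cube}. Section~\ref{sec:real} proves Theorems~\ref{thm:real} and~\ref{thm:list}.

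\medskip\noindent{\bf Notational Preliminaries.}
We write $[n]=\{1,\dots,n\}$ and set $\sign0=1$. The standard basis vectors are $e_i$, and $\partial_uP=u\cdot\nabla P$. The largest absolute value of a coefficient of a polynomial $Q$ is $\|Q\|$. Floors of vectors are taken coordinatewise.

\section{Complexity-theoretic preliminaries}\label{sec:pre}

Our reductions start from a test that only has to be sound against linear forms.

\begin{definition}
A \emph{linear test} in dimension $n$ consists of a vector $u\in\Z^n$ and an explicit multiset $\calZ$ of lists. Each list contains between $1$ and $3n$ vectors of $\Z^n$, and $|\calZ|$ is a power of two. Let $Z$ be uniform in $\calZ$.
\begin{itemize}
\item The test is \emph{$\eta$-complete with witness $w$} if $w\cdot u>0$ and $\Pr[w\cdot z=0\text{ for all }z\in Z]\ge1-\eta$.
\item The test is \emph{$(\delta,\Lambda)$-sound} if every $w\in\R^n$ satisfies
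$\Pr[\Lambda\max_{z\in Z}|w\cdot z|<|w\cdot u|]\le\delta$.
\end{itemize}
\end{definition}

Section~\ref{sec:sat} builds a linear test directly from 3SAT. Section~\ref{sec:md} builds one from the following result, which is the real case of \cite[Theorem 1.6]{HS}.

\begin{theorem}[Hair and Sahai]\label{thm:hs}
Fix $0<\gamma<1$. Given an integer matrix $H$ with $n$ columns and a positive integer $R$, it is NP-hard under deterministic many-one reductions to distinguish the following cases.
\begin{itemize}
\item[] \emph{YES:} some nonzero $w\in\R^n$ with $Hw=0$ has at most $R$ nonzero coordinates.
\item[] \emph{NO:} every nonzero $w\in\R^n$ with $Hw=0$ has more than $n^{1-\gamma}R$ nonzero coordinates.
\end{itemize}
\end{theorem}

Both constructions use the following standard sample space.

\begin{fact}\label{fact:pair}
Given a finite set $\Omega$ and $0<\rho\le1$, one can list in time $\poly(|\Omega|,1/\rho)$ a multiset of subsets of $\Omega$, of cardinality a power of two, whose uniformly random member $I$ satisfies
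\[
\Pr[I\cap A\ne\emptyset]\le\rho|A|,\qquad \Pr[I\cap A=\emptyset]\le\frac{2}{\rho|A|}
\]
for every nonempty $A\subseteq\Omega$.
\end{fact}

To obtain it, round $\rho$ down to a power of two and include the elements pairwise independently with that probability. The two bounds are the union bound and Chebyshev's inequality.

\section{Overview of our arguments}\label{sec:overview}

As in the tests of \cite{DOSW}, an example with label $b$ is a large random vector plus a small signal in the direction $bu$. The random vector is a combination of vectors from a linear test, so a witness usually annihilates it and reads off $b$. For soundness we show that the signal rarely changes the sign of any low-degree polynomial. This suffices because of the following consequence of the union bound.

\begin{fact}\label{fact:couple}
Let $(y,y',b)$ be jointly distributed, with $b$ uniform in $\{-1,1\}$ and independent of $y'$. Suppose $\Pr[\sign P(y)\ne\sign P(y')]\le\eps$ for every $P$ of degree at most $d$. Then every $(k,d)$-hypothesis has agreement at most $\frac12+k\eps$ with $(y,b)$.
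\end{fact}

The proofs in \cite{DOSW,BGS} decode a labeling from the coefficients of $P$. We instead apply the soundness of the linear test to gradients.

\medskip\noindent{\bf Real examples.}
Let the random vector combine $2d$ independent draws $a_1,\dots,a_{2d}$ from the test. Consider a derivative of $P$ at $0$, of order at most $d$, along $u$ and some of the $a_t$. It is linear in one of its copies of $u$, and at least $d$ of the draws do not occur in it. By soundness, replacing that copy of $u$ with one of those draws gives a far larger derivative. Hence the terms of $P$ that contain the signal are negligible.

Summing independent copies to pass from linear forms to polynomials is the idea behind Viola's generator \cite{Vio}. Khot used it for hardness of learning parities (see \cite{BGGS}), and the test of \cite{BGS} also uses $O(d)$ independent blocks. Using a gap in minimum distance to hide a bit from algebraic adversaries goes back to the witness encryption scheme of \cite{BIOW}.

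\medskip\noindent{\bf Boolean examples.}
The argument above needs exponentially large coordinates, and a PTF in their binary digits need not behave like a low-degree PTF in the numbers themselves. We use a random unary encoding instead, so every number must be polynomially bounded. There are three ingredients.

First, we give the draws Cauchy coefficients. For these, $\E\log|P|$ has an exact formula along each line, and this gives a soundness proof that loses only polynomial factors in $d$. Comparing a polynomial with its derivative at a random point follows Kane's approach in Gaussian space \cite{Kane}.

Second, we need a linear test with polynomial $\Lambda$ and a $0/1$ witness. We get one from a short proof of a polynomial gap for a version of the minimum label path problem \cite{HMS}. The proof uses polynomial fingerprints and a Johnson-type count, and no PCP. Connectivity is then expressed linearly through flows, as in span programs \cite{KW}.

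Third, we show that a degree-$d$ PTF of the unary encoding is simulated by a random degree-$d$ PTF of the encoded numbers. The symmetrization of Minsky and Papert \cite{MP} supplies the polynomial. Averaging can change signs, so we symmetrize in small steps and control each step by the sensitivity bound of \cite{OAI}.

\section{Hardness of learning noisy majorities over the cube: Proof of Theorem~\ref{thm:cube}}\label{sec:cube}

\subsection{The Cauchy test}

A standard Cauchy variable has density $1/(\pi(1+x^2))$. All choices in the following test are independent.

\begin{center}\fbox{\parbox{0.92\textwidth}{
\begin{center}{\bf $\calT_{\rm C}$: Cauchy test for degree $d$}\end{center}
{\bf Input:} a linear test $(u,\calZ)$ in dimension $n$ with all entries in $\{-1,0,1\}$, and a power of two $d\ge64$.

Set $\eps=d^{-3}$ and $T=d^6$. Let $\sigma$ be the least power of two with $\sigma\ge nd^4$. Set $S=2n\sigma$ and $W=15ndTS$.
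\begin{enumerate}
\item For $j\in[T]$, draw $Z_j\in\calZ$ and let $a_j=\sum_{z\in Z_j}\pm z$, with uniform signs.
\item Draw standard Cauchy variables $g_0,\dots,g_T$ and a uniform $t\in[T]$. Set
\[V=Wg_0\Big(2\sum_{j<t}g_ja_j+\sum_{j>t}g_ja_j\Big),\]
where $j$ ranges over $[T]$.
\item Draw uniform $\xi\in[-\sigma,\sigma]^n$ and $b\in\{-1,1\}$. Output $(y,b)$ with $y=\lfloor V+\xi+bSu\rfloor$.
\end{enumerate}}}\end{center}

\begin{lemma}[Completeness]\label{lem:cc}
If the linear test is $d^{-9}$-complete with a witness $w\in\{0,1\}^n$, then $\Pr[b\,(w\cdot y)>0]\ge1-\eps$.
\end{lemma}
\begin{proof}
With probability at least $1-Td^{-9}=1-\eps$ we have $w\cdot V=0$. Then $b\,(w\cdot y)\ge S-n(\sigma+1)>0$, because $w\cdot u$ is a positive integer.
\end{proof}

\begin{lemma}[Soundness]\label{lem:cs}
Suppose the linear test is $(\frac12,3n)$-sound, and let $y'=V+\xi+Su$. Every $P$ of degree at most $d$ satisfies $\Pr[\sign P(y)\ne\sign P(y')]\le37\eps$.
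\end{lemma}

The main step is the following claim.

\begin{claim}\label{cl:cauchy}
Let $Q$ be a real polynomial of degree at most $d$ in $T$ variables. For $t\in[T]$ let
\[Q_t(s)=Q\big(g_0\cdot(2g_1,\dots,2g_{t-1},s,g_{t+1},\dots,g_T)\big).\]
Then $\sum_{t=1}^T\Pr\big[|Q_t'(0)|>d\,|Q_t(0)|\big]\le2d$.
\end{claim}
\begin{proof}
Assume $Q\ne0$. For a standard Cauchy variable $g$, a number $\lambda>0$ and a complex number $\zeta=\zeta_1+i\zeta_2$, the Poisson integral formula for the upper half-plane gives
\begin{equation}\label{eq:poisson}
\E\log|\lambda g-\zeta|=\tfrac12\log\big(\zeta_1^2+(\lambda+|\zeta_2|)^2\big).
\end{equation}
It follows that $\log|F|$ is integrable for every nonzero polynomial $F$ in independent Cauchy variables. Indeed, its positive part is integrable since $\E\log(1+|g|)<\infty$. By \eqref{eq:poisson}, its expectation over the last variable is at least $\log|F^*|$, where $F^*$ is the leading coefficient in that variable, and we induct on the number of variables.

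For a nonzero univariate $f$ of degree at most $d$, define
\[
J(f)=\E\log|f(2g)|-\E\log|f(g)|
=\sum_{\zeta}\tfrac12\log\frac{\zeta_1^2+(2+|\zeta_2|)^2}{\zeta_1^2+(1+|\zeta_2|)^2},
\]
where the sum runs over the roots of $f$ with multiplicity. Every term lies in $[0,\log2]$. A root with $|\zeta|\le1$ contributes at least $\frac12\log2$, since the numerator minus twice the denominator equals $2-|\zeta|^2$. If $|f'(0)|>d|f(0)|$ then such a root exists, because either $f(0)=0$ or $f'(0)/f(0)=-\sum_\zeta1/\zeta$.

Put $F_t=\E\log|Q(g_0\cdot(2g_1,\dots,2g_t,g_{t+1},\dots,g_T))|$. Integrating first over $g_t$ gives
\[F_t-F_{t-1}=\E J(Q_t)\ge\tfrac12\log2\cdot\Pr\big[|Q_t'(0)|>d|Q_t(0)|\big].\]
Integrating first over $g_0$ gives $F_T-F_0=\E J\big(s\mapsto Q(sg_1,\dots,sg_T)\big)\le d\log2$. All these univariate polynomials are almost surely nonzero. Summing over $t$ proves the claim.
\end{proof}

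\begin{proof}[Proof of Lemma~\ref{lem:cs}]
For any fixed $w\in\R^n$ and $j\in[T]$,
\begin{equation}\label{eq:quarter}
\Pr\big[3n|w\cdot a_j|\ge|w\cdot u|\big]\ge\tfrac14 .
\end{equation}
Indeed, with probability at least $\frac12$ some $z\in Z_j$ has $3n|w\cdot z|\ge|w\cdot u|$. Whatever the other signs are, one of the two signs of that $z$ gives $|w\cdot a_j|\ge|w\cdot z|$.

\emph{Step 1: the derivative along $u$ is small.} Fix $x\in\R^n$ and put $X=x+V$. Condition on $a_1,\dots,a_T$ and apply Claim~\ref{cl:cauchy} to $Q(s_1,\dots,s_T)=P(x+W\sum_js_ja_j)$. This gives
\[\Pr\big[W|g_0|\,|\nabla P(X)\cdot a_t|>d|P(X)|\big]\le2d/T.\]
Given $t$, the vector $a_t$ is independent of $(X,g_0)$. So \eqref{eq:quarter} with $w=\nabla P(X)$ yields
\[\Pr\big[W|g_0|\,|\partial_uP(X)|>3nd|P(X)|\big]\le8d/T.\]
Since $\Pr[|g_0|<1/T]\le1/T$ and $W=15ndTS$, we obtain, for every fixed $x$,
\begin{equation}\label{eq:deriv}
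\Pr\big[5S|\partial_uP(x+V)|>|P(x+V)|\big]\le9d/T.
\end{equation}

\emph{Step 2: the signal rarely changes the sign.} Let $\psi(s)=P(V+\xi+su)$ on $[-S,S]$, and suppose $\sign\psi(S)\ne\sign\psi(-S)$. Then $\psi$ has a zero in the interval and $\mu=\max|\psi'|$ is positive, so $|\psi|\le2S\mu$ throughout. By Fact~\ref{fact:markov}, $|\psi''|\le d^2\mu/S$. Hence $|\psi'|\ge\mu/2$ on a subinterval of length $S/(2d^2)$. It follows that $5S|\psi'|>|\psi|$ on at least a $1/(4d^2)$ fraction of $[-S,S]$. Averaging \eqref{eq:deriv} over $x=\xi+su$, with $s$ uniform in $[-S,S]$, gives
\[\Pr[\sign\psi(S)\ne\sign\psi(-S)]\le36d^3/T=36\eps.\]

\emph{Step 3: rounding rarely changes the sign.} Round the coordinates of $V+\xi+bSu$ one at a time. At step $i$, condition on everything except $\xi_i$. The sign can change only if the restriction of $P$ to the $i$th coordinate is nonzero and has a root at most $1$ below the current value. This has probability at most $d/(2\sigma)$. The total over all steps is at most $nd/(2\sigma)\le\eps$.
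\end{proof}

\subsection{Hardness reduction from 3SAT}\label{sec:sat}

A \emph{colored network} is a directed multigraph with two terminals $s_0\ne s_1$ in which each edge carries a set of colors. An edge is \emph{available} under a set $A$ if all its colors lie in $A$.

\begin{proposition}\label{prop:net}
Given a 3CNF $\phi$ and an integer $G\ge1$, one can construct in time $\poly(|\phi|,G)$ a colored network and an integer $\kappa\ge1$ with the following properties.
\begin{itemize}
\item If $\phi$ is satisfiable, then some set of $\kappa$ colors makes a directed path from $s_0$ to $s_1$ available.
\item If $\phi$ is unsatisfiable and $|A|\le G\kappa$, then the edges available under $A$ do not connect $s_0$ to $s_1$, even when directions are ignored.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\phi$ have $N$ variables. Put $r=G(N+1)$ and $L=40r^2$. Choose a prime $q\in[L^2N,2L^2N]$, and let $\F=\F_q$ and $\kappa=(N+1)q$. For $x\in\F^N$ and $p\in\F$, let $h_p(x)=\sum_jx_jp^{j-1}$. Two distinct vectors have the same value of $h_p$ for fewer than $N$ points $p$. The colors are the triples $(j,p,a)\in\{0,\dots,N\}\times\F\times\F$.

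\emph{Construction.} We make one \emph{piece} for each choice of $p,p',c,c'\in\F$, a clause $C$, and an assignment $\pi$ to the variables of $C$ that satisfies $C$. The vertices of the piece are the triples $(j,a,a')\in\{0,\dots,N\}\times\F^2$, and its terminals are $(0,0,0)$ and $(N,c,c')$. It has an edge
\[(j-1,a,a')\longrightarrow(j,\ a+\tau p^{j-1},\ a'+\tau(p')^{j-1})\]
for each $\tau\in\{0,1\}$, except that only $\tau=\pi_j$ is allowed when variable $j$ occurs in $C$. The vertex $(j,a,a')$ has the colors $(j,p,a)$ and $(j,p',a')$. Each edge carries the colors of both its endpoints.

Join the pieces in parallel over $\pi$. Join the resulting networks in series over $C$, then in parallel over $(c,c')$, and finally in series over $(p,p')$.

\emph{Completeness.} Let $x\in\{0,1\}^N$ satisfy $\phi$. Take the $\kappa$ colors $(j,p,h_p(x_1,\dots,x_j,0,\dots,0))$. For each $(p,p')$, use $c=h_p(x)$ and $c'=h_{p'}(x)$. For each clause, let $\pi$ be the restriction of $x$ and follow the edges with $\tau=x_j$.

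\emph{Soundness.} Suppose that $|A|\le G\kappa=rq$ and that the available edges connect the terminals. We find a satisfying assignment.

Consider the undirected graph on \emph{states} $(j,x)\in\{0,\dots,N\}\times\F^N$ in which $(j-1,x)$ is adjacent to $(j,x)$ and $(j,x+e_j)$. Its degrees are at most $4$. The \emph{trace} of $(j,x)$ is $A\cap\{(j,p,h_p(x)):p\in\F\}$. A state is \emph{heavy} if its trace has size at least $q/(20r)$.

The traces of distinct states share fewer than $N$ colors. If there were $L$ heavy states, their traces would cover at least
\[Lq/(20r)-L^2N/2\ge2rq-q/2>|A|\]
colors. So there are fewer than $L$ heavy states. Call a state an \emph{exit} if it is not heavy and it either equals $(0,0)$ or has a heavy neighbor. There are at most $4L$ exits.

Choose $p,p'$ independently and uniformly. The probability that some exit $(j,x)$ has both $(j,p,h_p(x))$ and $(j,p',h_{p'}(x))$ in $A$ is at most $4L/(20r)^2=2/5$. The probability that two distinct heavy states $(N,x),(N,x')$ have $h_p(x)=h_p(x')$ is at most $L^2N/(2q)\le1/2$. Fix $p,p'$ for which neither event occurs.

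By the series-parallel structure, there are $c,c'$ such that for every clause $C$, some piece $(p,p',c,c',C,\pi)$ contains an undirected walk of available edges from $(0,0,0)$ to $(N,c,c')$. Lift this walk to a walk on states starting from $(0,0)$. When an edge with bit $\tau$ between levels $j-1$ and $j$ is crossed forwards, add $\tau e_j$ to $x$. When it is crossed backwards, subtract $\tau e_j$.

The state $(j,x)$ then always lies over the vertex $(j,h_p(x),h_{p'}(x))$, both of whose colors are in $A$. So the lifted walk visits no exit, and by induction all its states are heavy. It ends at a heavy state $(N,x)$ with $h_p(x)=c$. By the choice of $p$, this $x$ is the same for every clause.

Finally, let variable $j$ occur in $C$. The walk for $C$ crosses from level $j-1$ to level $j$ exactly once more than it crosses back, and every such crossing has bit $\pi_j$. Hence $x_j=\pi_j$. Thus $x$ is Boolean on the variables of every clause and satisfies that clause.
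\end{proof}

\begin{lemma}\label{lem:flow}
Given $\phi$, $G$ and $0<\eta\le1$, one can construct in time $\poly(|\phi|,G,1/\eta)$ a linear test with entries in $\{-1,0,1\}$, whose dimension $n\le\poly(|\phi|,G)$ does not depend on $\eta$. If $\phi$ is satisfiable, the test is $\eta$-complete with a witness in $\{0,1\}^n$. Otherwise it is $(2/(\eta G),3n)$-sound.
\end{lemma}
\begin{proof}
Add to the network an edge $f_0$ from $s_1$ to $s_0$ with no colors, and delete isolated vertices. The coordinates are the $n$ edges, and $u=e_{f_0}$. For a vertex $v$, let $z_v$ be $1$ on the edges leaving $v$, $-1$ on the edges entering $v$, and $0$ elsewhere. Draw a set $I$ of colors from Fact~\ref{fact:pair} with $\rho=\eta/\kappa$. The list $Z$ consists of all the $z_v$, together with $e_f$ for every edge $f$ that has a color in $I$. There are at most $2n$ vertices, so $|Z|\le3n$.

If $\phi$ is satisfiable, let $w$ be the indicator of the cycle formed by $f_0$ and the available path. Then $w\cdot u=1$ and $w\cdot z_v=0$ for all $v$. The set $I$ meets the colors of the path with probability at most $\eta$.

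Now let $\phi$ be unsatisfiable. Fix $w$ and let $\theta=|w\cdot u|/(3n)$. We may assume that $|w\cdot z_v|<\theta$ for all $v$, since otherwise every list contains a vector $z$ with $|w\cdot z|\ge\theta$. Call an edge $f\ne f_0$ \emph{large} if $|w_f|\ge\theta$.

The large edges connect $s_0$ to $s_1$ when directions are ignored. Otherwise, let $U$ be the component of $s_0$. The sum $\sum_{v\in U}w\cdot z_v$ is a signed sum of $w_f$ over the edges with exactly one endpoint in $U$. These include $f_0$ and no large edge, so $|w_{f_0}|<2n\theta+n\theta=|w_{f_0}|$, a contradiction.

By Proposition~\ref{prop:net}, the large edges therefore carry more than $G\kappa$ colors. With probability at least $1-2/(\eta G)$, the set $I$ contains one of them, and then $Z$ contains $e_f$ for a large edge $f$.
\end{proof}

\subsection{Discretizing the test and passing to the cube}

\begin{lemma}\label{lem:disc}
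In time polynomial in $d$ and the size of the linear test, one can construct a sampler for a pair $(v,b)$ within total variation distance $5\eps$ of the output of $\calT_{\rm C}$. It always has $v\in\{-m,\dots,m\}^n$, where $m\le\poly(n,d)$.
\end{lemma}
\begin{proof}
Write $g_j=\tan(\pi(U_j-\frac12))$ with $U_j$ uniform in $[0,1]$. If some $U_j$ is within $\eps/T$ of an endpoint, set $\widetilde V=0$. This event has probability at most $4\eps$ and can be read from the leading bits of the $U_j$. Otherwise all $|g_j|\le T/\eps$, and from $O(\log(nd))$ bits of each $U_j$ we compute $\widetilde V\in\Z^n$ with $\|\widetilde V-V\|_\infty\le1$.

Output $v=\widetilde V+\lfloor\xi\rfloor+bSu$. The vector $\lfloor\xi\rfloor$ can be sampled exactly. When $\|\widetilde V-V\|_\infty\le1$, the laws of $V+\xi$ and $\widetilde V+\xi$, conditioned on everything but $\xi$, are within distance $n/(2\sigma)\le\eps$.
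\end{proof}

We now encode integers as bits. A \emph{ball} is a uniformly random standard basis vector of $\R^K$. For a vector $v$ of $n$ nonnegative integers, let $\Enc(v)\in(\R^K)^n$ have as its $i$th block the sum of $B+v_i$ balls. All balls are independent.

\begin{lemma}[Encoding]\label{lem:enc}
Let $B,K,\ell\ge1$. There is a random variable $\omega$ with the following properties. To each polynomial $P$ of degree at most $d$ on $(\R^K)^n$ it associates a polynomial $P_\omega$ of degree at most $d$ on $\R^n$. For each $v\in\{0,\dots,\ell\}^n$ it can be coupled with $\Enc(v)$ so that, for every such $P$,
\[\Pr[\sign P(\Enc(v))\ne\sign P_\omega(v)]\le8n\ell^2d/\sqrt B.\]
\end{lemma}

\begin{proof}
We first record a consequence of Theorem~\ref{thm:gl}.
\begin{quote}
$(*)$ Evaluate a polynomial of degree at most $d$ at a sum of $B'\ge B$ independent balls. Replacing one specified ball by a fresh ball changes the sign with probability at most $8d/\sqrt B$.
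\end{quote}
To see this, draw two candidates for each ball and select between them with $B'$ uniform bits. Given the candidates, the value has degree at most $d$ in these bits. So the $B'$ replacement probabilities sum to at most $8d\sqrt{B'}$, and by symmetry they are equal.

For each block $i$, draw a sum $X_i$ of $B$ balls, \emph{pool} balls $Y_{i,1},\dots,Y_{i,\ell}$, and \emph{extra} balls $R_{i,1},\dots,R_{i,\ell}$. Let $\omega=(X,Y)$, and let the $i$th block of $\Enc(v)$ be $X_i+\sum_{l\le v_i}R_{i,l}$.

Define $P_\omega(v)$ as the average of $P\big((X_i+\sum_l\chi_{i,l}Y_{i,l})_{i\in[n]}\big)$ over all $\chi\in\{0,1\}^{n\times\ell}$ with row sums $v_1,\dots,v_n$. The expression being averaged can be written as a multilinear polynomial of degree at most $d$ in $\chi$. A monomial with $k_i$ variables from row $i$ has average $\prod_i\binom{v_i}{k_i}/\binom{\ell}{k_i}$. So $P_\omega$ is a polynomial of degree at most $d$ in $v$.

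We pass from $P(\Enc(v))$ to $P_\omega(v)$ by introducing the average one block at a time. When treating block $i$, condition on the balls of all other blocks and drop the subscript $i$. The current value is then $Q(X+R_1+\dots+R_v)$ for a fixed polynomial $Q$ of degree at most $d$. For $0\le j\le\ell$ and $0\le k\le\min(j,v)$, let
\[
A_{j,k}=\binom jk^{-1}\sum_{I\subseteq[j],\ |I|=k}Q\Big(X+\sum_{l\in I}Y_l+\sum_{l=k+1}^vR_l\Big).
\]
The value before this step is $A_{0,0}$ and the value after it is $A_{\ell,v}$.

For $k\ge1$, let $A'_{j,k}$ be $A_{j-1,k-1}$ with $R_k$ replaced by $Y_j$. Splitting the sum according to whether $j\in I$ gives
\begin{equation}\label{eq:pascal}
A_{j,k}=\Big(1-\frac kj\Big)A_{j-1,k}+\frac kjA'_{j,k},
\end{equation}
where the first term is absent if $k=j$. Given $Y_1,\dots,Y_{j-1}$, the quantity $A_{j-1,k-1}$ is a polynomial of degree at most $d$ in $X+R_k+\dots+R_v$, and $Y_j$ is a fresh ball. By $(*)$ and a union bound, with probability at least $1-8\ell^2d/\sqrt B$ we have $\sign A'_{j,k}=\sign A_{j-1,k-1}$ for all $j$ and all $k\ge1$.

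A convex combination of numbers of the same sign has that sign, and $A_{j,0}=A_{0,0}$. So on this event, \eqref{eq:pascal} and induction on $j$ show that every $A_{j,k}$ has the sign of $A_{0,0}$. A union bound over the $n$ blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $d$ be the least power of two with $d\ge\max(64,|\phi|)$. Apply Lemma~\ref{lem:flow} with $\eta=d^{-9}$ and $G=4d^9$, and let $(v,b)$ and $m$ be given by Lemma~\ref{lem:disc}. Set $\ell=2m$ and $B=(8n\ell^2d/\eps)^2$. Let $K$ be the least power of two with $K\ge n(B+\ell)^2/\eps$.

The sampler draws $(v,b)$ and then $\Enc(v+m\mathbf1)$. It writes $1$ for each nonzero coordinate and $-1$ for each zero coordinate. It appends to each block $K-2(B+m)$ coordinates equal to $1$, and outputs the result with label $b$. The dimension $n'$ of the output is at most $d^{1/c}$ for an absolute constant $c>0$.

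Except with probability $\eps$, no two balls in a block coincide. In that case the output is a fixed affine function of $\Enc(v+m\mathbf1)$, and its $i$th block sums to $2v_i$.

Suppose $\phi$ is satisfiable, and let $w\in\{0,1\}^n$ be the witness. By Lemmas~\ref{lem:cc} and~\ref{lem:disc}, the majority of all coordinates in the blocks with $w_i=1$ has agreement at least $1-7\eps\ge1-1/d$.

Suppose $\phi$ is unsatisfiable. By Lemma~\ref{lem:cs}, Fact~\ref{fact:couple} and Lemma~\ref{lem:disc}, every $(d,d)$-hypothesis on $\R^n$ has agreement at most $\frac12+37d\eps+5\eps$ with $(v,b)$. Now take a $(d,d)$-hypothesis on the cube and apply Lemma~\ref{lem:enc} to each of its polynomials. Except with probability $\eps+d\eps$, its value equals that of a $(d,d)$-hypothesis in $v$ determined by $\omega$. Since $\omega$ is independent of $(v,b)$, its agreement is at most $\frac12+44d\eps\le\frac12+1/d$.

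As $d\ge(n')^c$, the theorem follows.
\end{proof}

\section{Hardness of learning halfspaces at nearly optimal noise: Proof of Theorems~\ref{thm:real} and~\ref{thm:list}}\label{sec:real}

\subsection{The grid test}

All choices in the following test are independent and uniform.

\begin{center}\fbox{\parbox{0.92\textwidth}{
\begin{center}{\bf $\calT_{\rm G}$: Grid test for degree $d$}\end{center}
{\bf Input:} a linear test $(u,\calZ)$ in dimension $n$, positive integers $\Lambda$ and $d\le3n$, and a power of two $M$.

Set $\Gamma=(3n+1)(M+1)^{3n}$ and $W=2\cdot d!\,(8M)^d\,\Gamma^{2d}$.
\begin{enumerate}
\item For $t\in[2d]$, draw $Z_t=(z_{t,1},z_{t,2},\dots)\in\calZ$ and $\theta_t\in[M]$. Let $a_t=W\Lambda\Gamma\sum_i\theta_t^{\,i-1}z_{t,i}$.
\item Draw $g\in[M]^{2d}$ and let $y'=\sum_tg_ta_t$.
\item Draw $b\in\{-1,1\}$. Output $(y,b)$ with $y=y'+bu$.
\end{enumerate}}}\end{center}

\begin{lemma}[Completeness]\label{lem:gc}
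If the linear test is $\eta$-complete with witness $w$, then $\sign(w\cdot y)$ has agreement at least $1-2d\eta$.
\end{lemma}
\begin{proof}
With probability at least $1-2d\eta$, every $a_t$ is orthogonal to $w$. Then $w\cdot y=b\,(w\cdot u)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:gs}
If the linear test is $(\delta,\Lambda)$-sound, then every $P$ of degree at most $d$ satisfies
\[\Pr[\sign P(y)\ne\sign P(y')]\le8^d\Big(\delta+\frac{3n}M\Big)^d+\frac{6nd}M.\]
\end{lemma}
\begin{proof}
Fix $w\in\R^n$. The polynomial $\theta\mapsto\sum_i\theta^{i-1}(w\cdot z_{t,i})$ has degree below $3n$. Except with probability $\delta$, it has a coefficient of magnitude at least $|w\cdot u|/\Lambda$. By Lemma~\ref{lem:grid},
\begin{equation}\label{eq:fresh}
\Pr\big[|w\cdot a_t|<W|w\cdot u|\big]\le\delta+3n/M.
\end{equation}

For an integer $j\ge0$ and $\nu\in\Z_{\ge0}^{2d}$, write $\partial^\nu=\prod_t\partial_{a_t}^{\nu_t}$ and $c_{j,\nu}=\partial_u^j\partial^\nu P(0)$. Taylor's formula reads
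\begin{equation}\label{eq:taylor}
P(y)=\sum_{j+|\nu|\le d}\frac{c_{j,\nu}}{j!\,\nu!}\,b^jg^\nu .
\end{equation}
The terms with $j=0$ sum to $P(y')$. The number of other terms is $\binom{3d}{d-1}\le8^d$.

Fix a term with $j\ge1$, and let $w=\nabla(\partial_u^{j-1}\partial^\nu P)(0)$. Then
\[w\cdot u=c_{j,\nu},\qquad w\cdot a_t=c_{j-1,\nu+e_t}.\]
At least $d$ indices $t$ have $\nu_t=0$. The corresponding $a_t$ are independent of one another and of $w$. By \eqref{eq:fresh}, except with probability $(\delta+3n/M)^d$, one of them satisfies $|c_{j-1,\nu+e_t}|\ge W|c_{j,\nu}|$.

Take a union bound, and fix vectors $a_t$ for which this holds for all terms with $j\ge1$. Put $c^*=\max_\nu|c_{0,\nu}|$. Induction on $j$ gives $|c_{j,\nu}|\le c^*/W$ for all $j\ge1$. By \eqref{eq:taylor},
\[|P(y)-P(y')|\le\frac{(8M)^dc^*}{W}=\frac{c^*}{2\cdot d!\,\Gamma^{2d}}.\]
If $c^*=0$, then $P(y)=P(y')$. Otherwise $P(y')$, as a polynomial in $g$, has a coefficient of magnitude at least $c^*/d!$. By Lemma~\ref{lem:grid}, $|P(y')|\ge c^*/(d!\,\Gamma^{2d})$ except with probability $6nd/M$. When this holds, the two signs agree.
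\end{proof}

\subsection{Hardness reduction from Minimum Distance}\label{sec:md}

\begin{lemma}\label{lem:md}
Given an instance $(H,R)$ of Theorem~\ref{thm:hs} and $0<\eta\le1$, one can construct a linear test in dimension $n$ and an integer $\Lambda$, in time polynomial in the size of the instance and $1/\eta$. In the YES case the test is $\eta$-complete. In the NO case it is $(4/(\eta n^{1-\gamma}),\Lambda)$-sound.
\end{lemma}
\begin{proof}
We may assume that $R\le n$ and that $H$ has between $1$ and $n$ rows. Let the integer $h\ge1$ bound the magnitudes of its entries, and put $\Delta=n!\,h^n$. This bounds every minor of a matrix whose rows are rows of $H$ or standard basis vectors. Let $u_i=(2\Delta+1)^i$ and $\Lambda=n\Delta\|u\|_1$. Draw $I\subseteq[n]$ from Fact~\ref{fact:pair} with $\rho=\eta/R$. The list $Z$ consists of the rows of $H$ and the vectors $e_i$ for $i\in I$.

In the YES case, Cramer's rule gives a nonzero integer vector $w\in\ker H$ with at most $R$ nonzero entries, each of magnitude at most $\Delta$. The last nonzero entry dominates $w\cdot u$, so after negating $w$ if necessary we have $w\cdot u>0$. The set $I$ meets the support of $w$ with probability at most $\eta$.

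In the NO case, fix $w\in\R^n$. Let $A$ index its $\min(n,\lfloor n^{1-\gamma}R\rfloor)$ coordinates of largest magnitude. No nonzero vector of $\ker H$ is supported on $A$. So the rows of $H$ and the vectors $e_i$ with $i\notin A$ span $\R^n$. Let $\mu$ be the maximum of $|w\cdot z|$ over these vectors $z$. Cramer's rule gives $\|w\|_\infty\le n\Delta\mu$, and hence $|w\cdot u|\le\Lambda\mu$.

If $A=[n]$ or $I\cap A\ne\emptyset$, then $\max_{z\in Z}|w\cdot z|\ge\mu$. If $A\ne[n]$, then $|A|\ge n^{1-\gamma}R/2$, so $I$ misses $A$ with probability at most $4/(\eta n^{1-\gamma})$.
\end{proof}

Below we may assume that $n$ exceeds any given constant, since smaller instances can be solved directly. The numbers in $\calT_{\rm G}$ have bit length polynomial in $\log M$ and the size of the instance.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Set $\gamma=(1-\alpha-\beta)/2$, $d=\lceil n^\beta\rceil$ and $\eta=n^{-\alpha}/(2d)$. Let $M$ be the least power of two with $M\ge6nd\,2^{3d+7}$. The reduction outputs a sampler for $\calT_{\rm G}$ on the test of Lemma~\ref{lem:md}.

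In the YES case, Lemma~\ref{lem:gc} gives agreement at least $1-n^{-\alpha}$. In the NO case, $\delta\le16n^{-\gamma}\le2^{-7}$. The bound of Lemma~\ref{lem:gs} is then at most $8^d2^{-6d}+2^{-3d}\le2^{-2d}$. By Fact~\ref{fact:couple}, every $(2^d,d)$-hypothesis has agreement at most $\frac12+2^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Set $\gamma=(1-\alpha)/2$. Increasing $d$ only strengthens the statement, so assume $\gamma d\ge2C+1$. Let $\eta=n^{-\alpha}/(2d)$, and let $M$ be the least power of two with $M\ge n^{2C+2}$. On the test of Lemma~\ref{lem:md}, $\calT_{\rm G}$ has $2(|\calZ|M^2)^{2d}$ equally likely outcomes. This number is polynomial, and the reduction lists them all.

Completeness is as before. In the NO case, $\delta=8dn^{-\gamma}$, so the bound of Lemma~\ref{lem:gs} is $O(n^{-2C-1})$, which is at most $n^{-2C}$ for large $n$. Apply Fact~\ref{fact:couple} with $k=n^C$.
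\end{proof}

\begin{remark}\label{rem:self}
Lemma~\ref{lem:flow} with $G=|\phi|$ gives a test with $G\ge n^{c_0}$, for an absolute constant $c_0>0$. Using it in place of Lemma~\ref{lem:md}, the same proofs give Theorem~\ref{thm:real} for $\alpha+\beta<c_0$ and Theorem~\ref{thm:list} for $\alpha<c_0$, without Theorem~\ref{thm:hs}.
\end{remark}

\section{Conclusion}

Weak agnostic learning of halfspaces remains NP-hard at inverse polynomial noise, against PTFs of polynomial degree, and on Boolean examples. For real examples the noise exponent is optimal. For Boolean examples our constant $c$ is small, and we have not tried to optimize it. The best exponents in that setting remain open. Our Boolean targets are majorities, so the results of \cite{FGRW,GS} for conjunctions are not subsumed. It would be interesting to prove Theorem~\ref{thm:cube} with a conjunction as the target.

\appendix
\section{Inequalities for polynomials}

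\begin{fact}[A.~A.~Markov]\label{fact:markov}
A real polynomial $f$ of degree at most $d$ satisfies $\max_{[-S,S]}|f'|\le(d^2/S)\max_{[-S,S]}|f|$.
\end{fact}

The next lemma is a quantitative form of the Schwartz--Zippel lemma.

\begin{lemma}\label{lem:grid}
Let $Q$ be a real polynomial in $k$ variables, of degree at most $D$ in each. Let $\Gamma=(D+1)(M+1)^D$. For uniform $g\in[M]^k$, we have $\Pr[|Q(g)|<\Gamma^{-k}\|Q\|]\le kD/M$.
\end{lemma}
\begin{proof}
Let $k=1$. The Lagrange basis polynomials for any $D+1$ points of $[M]$ have coefficients of magnitude at most $(M+1)^D$. So $|Q|<\|Q\|/\Gamma$ cannot hold at $D+1$ points. For general $k$, substitute the variables one at a time. By the case $k=1$, each substitution shrinks the largest coefficient by a factor exceeding $\Gamma$ with probability at most $D/M$.
\end{proof}

The last inequality is the asymptotic Gotsman--Linial conjecture, proved by OpenAI \cite{OAI}. Since that paper is a preprint, we give a proof for the reader's convenience. We claim no credit for the statement or the method.

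\begin{theorem}[\cite{OAI}]\label{thm:gl}
Let $f=\sign P$ on $\{-1,1\}^n$, where $\deg P\le d$ and $d\ge1$. Let $x$ be uniform, and let $x^i$ be $x$ with its $i$th bit flipped. Then $\mathrm{AS}(f):=\sum_i\Pr[f(x)\ne f(x^i)]\le8d\sqrt n$.
\end{theorem}
\begin{proof}
We may assume $d\le\sqrt n$. After adding a small positive constant, we may also assume that $P$ has no zero on the cube. Give the functions on the cube the inner product $\langle g,g'\rangle=\sum_x|P(x)|g(x)g'(x)$. Write operators in the orthonormal basis of normalized point masses, and let $\|A\|_2^2=2^{-n}\sum_{x,y}A_{xy}^2$.

Let $V_k$ be the space of functions of degree at most $k$, with $V_{-1}=0$. Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, which has rank $\binom nk$. The operator $M=\sum_k(k-\frac n2)\Pi_k$ satisfies $\|M\|_2^2=n/4$.

Multiplication by $x_i$ is a symmetric orthogonal operator $X_i$ that maps $V_k$ into $V_{k+1}$. So $\Pi_jX_i\Pi_k=0$ when $|j-k|>1$. With the unitary $U=e^{\sqrt{-1}\,\pi M/2}$, it follows that
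\[2\sqrt{-1}\,(MX_i-X_iM)=UX_iU^{-1}-U^{-1}X_iU.\]
Thus $MX_i-X_iM$ has operator norm at most $1$. Its entries are $M_{xy}(y_i-x_i)$, so
\begin{equation}\label{eq:entries}
|M_{xy}|\le\tfrac12\quad(x\ne y),\qquad 2^{-n}\sum_{x,y}M_{xy}^2\,\mathrm{dist}(x,y)\le n/4,
\end{equation}
where $\mathrm{dist}$ is Hamming distance.

Let $H$ be multiplication by $h(x)=f(x)\prod_ix_i$. Parity has zero sum against every polynomial of degree below $n$, so $\Pi_jH\Pi_k=0$ when $j+k<n-d$. The numbers $\|\Pi_jH\Pi_k\|_2^2$ form a probability distribution on pairs $(j,k)$, with both marginals $\mathrm{Bin}(n,\frac12)$. Put $a=j-\frac n2+d$ and $b=\frac n2-k$. Then $a\ge b$, and $a$ has the law of $b+d$. Using $(a-b)^2\le2(a|a|-b|b|)$ and $\E|b|\le\sqrt n/2$, we get
\[
\|MH+HM\|_2^2=\E(j+k-n)^2\le\E(a-b)^2\le2(2d\,\E|b|+d^2)\le4d\sqrt n.
\]

Split $\|M\|_2^2=n/4$ as $m_0+m_{\ne}+m_{=}+m_2$. The four parts come from the pairs with $x=y$, the neighbors with $f(x)\ne f(y)$, the neighbors with $f(x)=f(y)$, and the pairs at distance at least $2$. The entries of $MH+HM$ are $M_{xy}(h(x)+h(y))$, and $h(x)=h(y)$ for pairs of the first two kinds. So $m_0+m_{\ne}\le d\sqrt n$. By \eqref{eq:entries}, $m_2\le m_0$ and $m_{=}\le(n-\mathrm{AS}(f))/4$. Hence $\mathrm{AS}(f)/4\le m_0+m_{\ne}+m_2\le2d\sqrt n$.
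\end{proof}

\end{document}
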